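# Measuring Dependencies on Fields with Many Values: A Sharp Correction for Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected value of the dependency measure *pdep* under randomization is known exactly, and it yields a correction for chance. We extend this correction to arbitrarily dependent fields. Let $N$ records be sampled independently, with at most $K$ predictor values and $M$ target values. Assume that $K$ and $M$ are known, $K\to\infty$, and $N$ is at least a constant multiple of $K/\ln K$. We construct a corrected measure that keeps the exact randomization identity and has error at most $(1+o(1))(1-1/M)\rho/2+O(N^{-1/2})$ under every distribution, where $\rho N\ln K/K+\arctan\rho=\pi/4$. No statistic has a worst-case error asymptotically below the first term.

## 1 Introduction

A field with many distinct values looks like a good predictor of almost anything. A system that searches a database for approximate dependencies has to remove this effect before it compares candidates.

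Piatetsky-Shapiro and Matheus (1993) did so for the measure $pdep(X,Y)$, whose normalized form is the $\tau$ of Goodman and Kruskal (1954). Their main theorem, proved by Rotem, concerns a file of $N$ records in which $X$ has $d$ distinct values. If the $Y$ column is permuted at random, then

$$E_\pi[pdep(X,Y)]=pdep(Y)+\frac{d-1}{N-1}\,(1-pdep(Y)). \tag{1}$$

From (1) they derived a corrected measure $\mu$. A recent comparative study recommends its nonnegative version for dependency discovery (Parciak et al 2025).

Much is known about unrelated fields. Light and Margolin (1971) studied the null distribution of $\tau$, and Berry and Mielke (1985) used its exact first three moments. Romano et al (2016) give a general scheme of adjustment for chance. Zou et al (2026) prove tail bounds for a class of permutation statistics that contains *pdep*. For dependent fields, the classical theory keeps the size of the table fixed (Goodman and Kruskal 1972).

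Other work treats quantities defined on a growing set of $K$ values. For entropy and support size, the best estimates need fewer records than the empirical ones by a factor of order $\ln K$ (Valiant and Valiant 2011, Jiao et al 2015, Wu and Yang 2016, 2019). The closest problem to ours is the average treatment effect with a discrete covariate. There Zeng et al (2024) proved a lower bound of order $K/(N\ln N)+N^{-1/2}$, and Tan and Syrgkanis (2026) report a matching upper bound. These results determine the error up to constant factors. Hernández (2026) studies limits on estimating the information in a sparse categorical field.

In this paper we remove the assumption behind (1) that the fields are unrelated. For dependent fields, the correction based on (1) can leave a bias of order $K/N$, as large as that of the uncorrected measure. We construct a correction that obeys the same exact randomization identity and has the smallest possible worst-case error, including the leading constant. The optimality holds as $K\to\infty$, for $N$ from a constant multiple of $K/\ln K$ up to $o(K^2/\ln^2K)$.

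The logarithmic gain is what the work above would suggest. Our contributions are the exact error in closed form, and the fact that keeping the randomization identity costs nothing to first order.

Several ideas in the proof are borrowed. Pairing an unbiased estimate of an approximating function with two hard-to-distinguish priors follows Lepski et al (1999), Cai and Low (2011), Jiao et al (2015), and Wu and Yang (2016). Cai and Low obtained a sharp constant in this way in a Gaussian model. Polyanskiy and Wu (2019) apply complex analysis to related Poisson problems. Our extremal function and summation formula are of the type used by Bernstein and Boas for entire functions of exponential type (Boas 1954).

We consider only nominal fields and independently sampled records. The error bounds are asymptotic, and we make no claim about performance at moderate $K$.

## 2 A Corrected Dependency Measure

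A *file* has $N\ge2$ rows, with $X\in\{1,\dots,K\}$ and $Y\in\{1,\dots,M\}$, where $M\geq 2$. Some values may be absent from the file. Let $n_{ij}$ count the rows with $X=i$ and $Y=j$. Put $x_i=\sum_j n_{ij}$, let $d$ be the number of nonzero $x_i$, and let $\hat q$ be the vector of relative frequencies of $Y$. With $|\cdot|$ denoting Euclidean length,

$$pdep(X,Y)=\frac1N\sum_{i:\,x_i>0}\ \sum_j\frac{n_{ij}^2}{x_i},\qquad pdep(Y)=|\hat q|^2 .$$

Let $D$ be the fraction of pairs of distinct rows that disagree on $Y$. Let $D_i$ be the same fraction among the rows with $X=i$, with $D_i=0$ if $x_i\le1$. Then

$$1-pdep(Y)=\frac{N-1}{N}D,\qquad 1-pdep(X,Y)=\frac1N\sum_i (x_i-1)_+D_i. \tag{2}$$

We write $E_\pi$ for the average over all permutations of the $Y$ column. A permutation does not change $D$, and a random one sends each pair of rows to a uniformly random pair. Hence

$$E_\pi[D_i]=D\quad\text{whenever }x_i\ge2. \tag{3}$$

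> Definition 1. A statistic $T$ is *calibrated* if $E_\pi[T]=D$ on every file on which it is defined.

For $d<N$, formula (1) says precisely that

$$T^{\mu}=\frac{N}{N-d}\,(1-pdep(X,Y))$$

is calibrated. The measure of Piatetsky-Shapiro and Matheus is $\mu=1-T^\mu/D$.

Now let the rows be drawn independently from a distribution $P$. Write $p_i=P(X=i)$. Let $q_i$ be the distribution of $Y$ given $X=i$, and let $q$ be the distribution of $Y$. Put

$$g_i=1-|q_i|^2,\qquad \theta=\sum_ip_ig_i,\qquad \gamma=1-|q|^2,\qquad G=1-\frac1M .$$

Then $0\le g_i\le G$ and $0\le\theta\le\gamma\le G$. The true value of *pdep* is $1-\theta$, and the true value of tau is $\tau_P=1-\theta/\gamma$. Estimating *pdep* therefore means estimating $\theta$.

If $X$ and $Y$ are independent, permuting the $Y$ column preserves the law of the file, so a calibrated statistic is unbiased for $\theta=\gamma$. The following elementary result shows what happens otherwise.

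**Theorem 1.** For every $P$,

$$E_P[pdep(X,Y)]=1-\theta+\frac1N\sum_i g_i\big(1-(1-p_i)^N\big). \tag{4}$$

If $K\to\infty$ and $N/K\to\infty$, there are distributions under which both $1-pdep(X,Y)$ and $T^\mu$ have expected value $\theta-(1+o(1))GK/N$.

**Proof:** Given the $X$ column, $D_i$ has mean $g_i$ when $x_i\ge2$. Also $E(x_i-1)_+=Np_i-P(x_i\ge1)$. So (2) gives (4).

For $i<K$, take $p_i=(NK)^{-1/2}$ and $q_i$ uniform. Let $Y$ be constant when $X=K$. Since $Np_i\to\infty$, (4) proves the claim about *pdep*.

Let $R$ be the number of rows with $X<K$, and $d'$ the number of distinct $X$ values among them. Then $\theta=G\,E[R]/N$ and

$$\frac{GR}{N}-E[T^\mu\mid X\text{ column}]=\frac{GR}{N}-\frac{G(R-d')}{N-d}=G\,\frac{d'-dR/N}{N-d}.$$

Here $E[d']\sim K$, $E[dR/N]\le K\sqrt{K/N}=o(K)$, and $N-d\sim N$. Q.E.D.

### 2.1 New weights

The statistic $T^\mu$ averages the $D_i$ with weights proportional to $(x_i-1)_+$. In effect, it assumes that rare values of $X$ behave like the others. We replace these weights by oscillating ones.

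Put $L=\ln K$ and $\kappa=NL/K$. Let $\rho=\rho(\kappa)\in(0,1)$ be the unique root of

$$\kappa\rho+\arctan\rho=\frac\pi4. \tag{5}$$

This root is strictly decreasing in $\kappa$, and $\rho\sim\pi/(4\kappa)$ as $\kappa\to\infty$. Set $a=2\kappa\rho$ and $c=2\kappa$, and define

$$f(t)=\frac{2a}{c^2+a^2+2c}\,\big[(v^2-c^2)\cos v+2cv\sin v\big],\qquad v=\sqrt{t+a^2}. \tag{6}$$

The bracket is even in $v$, so $f$ is entire. Lemma 2.1 in the appendix shows that $f(0)=0$ and $f'(0)=1$.

For large $K$ put $r=1-1/L$, $\sigma^2=4L-24\ln L$ and $n=N-N^{2/3}$. Define a function $b$ and coefficients $h(k)$ by

$$b(\lambda)=e^{-\lambda/L}\,\frac{f(r\sigma^2\lambda)}{r\sigma^2}=e^{-\lambda}\sum_{k\ge0}h(k)\frac{\lambda^k}{k!}. \tag{7}$$

The weight of a value that occurs $x$ times is

$$W(x)=\sum_{\ell=0}^N\frac{e^{-n}n^\ell}{\ell!}\sum_k\frac{k-h(k)}{n}\cdot\frac{\binom xk\binom{N-x}{\ell-k}}{\binom N\ell}. \tag{8}$$

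Since $h(0)=0$ and $h(1)=1$, we have $W(0)=W(1)=0$. The weights need not add up to 1, so we assign the remainder to a default value $u$:

$$S=1-\sum_iW(x_i),\qquad T_u=\sum_iW(x_i)D_i+uS .$$

The choice $u=D$ is calibrated, while $u=G/2$ will give the optimal worst-case error. We obtain both properties by switching with a preliminary test. Let

$$Z=\sum_{i:\,x_i\ge2}\Big(1-D_i-\frac{2}{x_i}\sum_jn_{ij}\hat q_j+|\hat q|^2\Big), \tag{9}$$

and let $J=1$ if $Z>K^{3/4}$ and $J=0$ otherwise.

> Definition 2. The corrected statistic is
>
> $$T^*=T_D+\Big(\frac G2-D\Big)\,S\,\big(J-E_\pi[J]\big).$$
>
> The corrected *pdep* is $1-T^*$. The corrected tau is $\mu^*=1-T^*/D$, with $\mu^*=0$ if $D=0$.

### 2.2 Expected value and error of the corrected measure

**Theorem 2.** Fix $\kappa_0>0$. There are an absolute constant $C$ and a sequence $\delta_K\to0$, depending only on $\kappa_0$, such that the following hold for all large $K$, all $M\ge2$, and all $N\ge\kappa_0K/\ln K$.

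(a) On every file, $E_\pi[T^*]=D$ and $E_\pi[\mu^*]=0$.

(b) For every distribution $P$,

$$\big(E_P(T^*-\theta)^2\big)^{1/2}\le(1+\delta_K)\frac{G\rho}{2}+\frac{C}{\sqrt N}.$$

(c) For every statistic $T$, calibrated or not,

$$\sup_PE_P|T-\theta|\ge(1-\delta_K)\frac{G\rho}{2}.$$

Appendix A contains the proofs of the theorem and of its two corollaries.

Part (a) is the property that (1) gives to $\mu$. Parts (b) and (c) match when $N=o(K^2/\ln^2K)$, because then $N^{-1/2}=o(\rho)$. If also $\kappa\to\infty$, the best worst-case error is

$$(1+o(1))\,\frac{\pi}{8}\Big(1-\frac1M\Big)\frac{K}{N\ln K}.$$

Theorem 1 then shows that, for $K\ll N\ll K^2/\ln^2K$, the worst-case error of $T^\mu$ is at least $(8/\pi-o(1))\ln K$ times that of $T^*$. When $N$ is of order $K^2/\ln^2K$ or larger, (b) gives an error of $O(N^{-1/2})$, and we do not identify the constant.

Solving (5) for $\kappa$ tells us how many records are needed.

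**Corollary 2.1.** Fix $M\ge2$ and $0<\varepsilon<G/2$. As $K\to\infty$, the least $N$ for which the true *pdep* can be estimated with mean absolute error at most $\varepsilon$ under every $P$ is

$$(1+o(1))\,\frac{G}{2\varepsilon}\Big(\frac\pi4-\arctan\frac{2\varepsilon}{G}\Big)\frac{K}{\ln K}. \tag{10}$$

For tau, the denominator $\gamma$ has to be kept away from zero.

**Corollary 2.2.** Fix $M\geq 2$ and $0<\gamma_0<G$, and let $K\to\infty$ with $K/\ln K\ll N\ll K^2/\ln^2K$. Over distributions with $\gamma\ge\gamma_0$, the smallest worst-case mean absolute error in estimating $\tau_P$ is

$$(1+o(1))\,\frac{\pi G}{8\gamma_0}\,\frac{K}{N\ln K}.$$

It is attained by $\mu^*$ truncated to $[0,1]$.

## 3 Binary Fields

When the target is binary, $G=1/2$ and the true *pdep* lies in $[1/2,1]$. Guessing $3/4$ gives an error of at most $0.25$ with no data at all. By (10), any fixed improvement on this guess needs a number of records of order $K/\ln K$. Table 1 lists the coefficients.

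Table 1: Limiting number of records for a binary target, in units of $K/\ln K$

| error $\varepsilon$ | 0.2 | 0.1 | 0.05 | 0.025 | 0.01 |
|---|---|---|---|---|---|
| records | 0.14 | 1.01 | 2.94 | 6.86 | 18.64 |

At these sample sizes, all but a vanishing fraction of the possible $X$ values are absent from the file.

## 4 Computing the Corrected Measure

The weights $W$ depend only on $N$ and $K$. The quantities $D$, $D_i$, $S$ and $Z$ come from the frequency table, which a single SQL `group by` on the two fields returns.

The term $E_\pi[J]$ need not be enumerated. It can be replaced by the value of $J$ on one randomly permuted copy of the file. Part (a) then holds after averaging over this extra permutation, and the proof of (b) is unchanged. If calibration is not required, $T_{G/2}$ alone satisfies (b).

## 5 Summary

The expected value of *pdep* under randomization corrects for chance exactly when the fields are unrelated. For dependent fields it can leave a bias of order $K/N$.

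We gave a correction that keeps the randomization identity and applies to every joint distribution. For independent records, $K\to\infty$ and $\kappa_0K/\ln K\le N=o(K^2/\ln^2K)$, its worst-case error is asymptotically $(1-1/M)\rho/2$, with $\rho$ given by (5). No statistic does better in this range.

## A Analysis of the Corrected Measure

We first study the function $f$ and prove parts (a) and (b) of Theorem 2. We then derive a summation formula and use it to build the distributions needed for part (c).

For a random variable $V$, write $\|V\|=(E V^2)^{1/2}$. The letter $C$ denotes absolute constants. The symbols $o$ and $O$ refer to $K\to\infty$. They are uniform in $M$, $P$ and $N\ge\kappa_0K/L$, but may depend on $\kappa_0$. Since $\kappa\rho=\pi/4-\arctan\rho$ increases with $\kappa$,

$$\kappa_0\rho(\kappa_0)\,\frac KL\le N\rho\le\frac\pi4\,\frac KL. \tag{11}$$

We use one standard fact (Hoeffding 1948). If a symmetric $[0,1]$-valued function is averaged over all pairs among $x\ge2$ independent, identically distributed observations, the average has variance at most $1/(2x)$.

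### A.1 The Extremal Function

For $0<a<\pi/2$ define

$$c=c(a)=\frac{a(1+\sin a)}{\cos a},\qquad \varphi(v)=v+2\arctan\frac vc .$$

The function $c(a)$ is increasing. Since $a/c=\tan(\pi/4-a/2)$, we have $\varphi(a)=\pi/2$. By (5), the choice $a=2\kappa\rho$ gives $c(a)=2\kappa$, as in Section 2.1.

Let $f_a$ be the function (6) with $c=c(a)$. Using $c^2+a^2=2a^2/(1-\sin a)$, put

$$\beta=\frac{2a}{c^2+a^2+2c}=\frac{1-\sin a}{a+\cos a},\qquad \alpha=\beta(c^2+a^2)=\frac{2a^2}{a+\cos a}.$$

Then $\beta\le1$ and $\alpha\le\pi$. Substitution and differentiation in $a$ give

$$\alpha+2c\beta=2a,\qquad \beta'=-\frac{a\cos a+2-2\sin a}{(a+\cos a)^2}<0,\qquad \alpha'=-2c\beta'. \tag{12}$$

**Lemma 2.1:** For every $a\in(0,\pi/2)$:

(i) $f_a(0)=0$ and $f_a'(0)=1$.

(ii) $|f_a(t)|\le\alpha+\beta t$ for $t\ge0$.

(iii) $|f_a(z)|\le C|z|\,e^{|\operatorname{Im}\sqrt z|}$ for all complex $z$.

**Proof:** For real $v$, we have $(c+\mathrm iv)^2e^{\mathrm iv}=(c^2+v^2)e^{\mathrm i\varphi(v)}$. Taking real parts,

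$$f_a(t)=-\beta(c^2+v^2)\cos\varphi(v)=-(\alpha+\beta t)\cos\varphi(v). \tag{13}$$

This gives (ii) and $f_a(0)=0$. Since $\varphi'(v)=1+2c/(c^2+v^2)$ and $dv/dt=1/(2v)$, it also gives $f_a'(0)=\beta(c^2+a^2+2c)/(2a)=1$.

For (iii) we use the identity

$$2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z. \tag{14}$$

It shows that $v=\sqrt{z+a^2}$ satisfies $|\operatorname{Im}v|\le|\operatorname{Im}\sqrt z|$. By (6),

$$|f_a(z)|\le\beta(c+|v|)^2e^{|\operatorname{Im}v|}\le2(\alpha+\beta|z|)\,e^{|\operatorname{Im}\sqrt z|}.$$

This proves (iii) for $|z|\ge1$. For $|z|<1$, apply the Schwarz lemma. Q.E.D.

### A.2 Error of the Weighted Average

In this section and the next, $a=2\kappa\rho$ and $\lambda_i=np_i$. Define

$$\bar T_u=\theta-\frac1n\sum_ib(\lambda_i)(g_i-u).$$

**Lemma 2.2:** We have

$$\frac1n\sum_i|b(\lambda_i)|\le(1+o(1))\rho. \tag{15}$$

Moreover, there is $\xi=o(\rho)+C/\sqrt N$ such that $\|T_u-\bar T_u\|\le\xi$ for every constant $u\in[0,1]$.

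**Proof:** By Lemma 2.1(ii), $|b(\lambda)|\le\alpha/(r\sigma^2)+\beta\lambda$. So the left side of (15) is at most

$$\frac{\alpha K}{nr\sigma^2}+\beta=(1+o(1))\Big(\frac{\alpha}{2c}+\beta\Big).$$

By (12), the last bracket equals $a/c=\rho$.

Next we bound the coefficients. By (7), $h(k)$ is $r^{k-1}k!$ times the coefficient of $z^k$ in $e^zf(\sigma^2z)/\sigma^2$. On the circle $|z|=k\ge1$, put $y=|\operatorname{Im}\sqrt z|$. By (14) and Lemma 2.1(iii), that function has modulus at most

$$Ck\,e^{k-2y^2+\sigma y}\le Ck\,e^{k+\sigma^2/8}.$$

Cauchy's estimate and $k!\le e\,k^{k+1/2}e^{-k}$ now give

$$|h(k)|\le Ck^{3/2}r^{k-1}e^{\sigma^2/8}\le CL^{3/2}e^{\sigma^2/8}=C\sqrt K\,L^{-3/2}. \tag{16}$$

Extend the file to an infinite independent sequence of rows. Let $N'$ be an independent Poisson variable with mean $n$. Compute $x_i'$ and $D_i'$ from the first $N'$ rows, and put

$$T'=u+\frac1n\sum_i\big(x_i'-h(x_i')\big)(D_i'-u).$$

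The terms with $x_i'\le1$ vanish, so we may redefine $D_i'=g_i$ in them. The summands are independent, $x_i'$ is Poisson with mean $\lambda_i$, and $E[D_i'\mid x_i']=g_i$. Since $E\,h(x_i')=b(\lambda_i)$, we get $E\,T'=\bar T_u$.

Conditioning on $x_i'$ shows that $x_i'(D_i'-u)$ has variance at most $\lambda_i+\lambda_i/2$. Together with (16) and (11), this yields

$$\|T'-\bar T_u\|\le\sqrt{2/n}+\frac{CKL^{-3/2}}{n}\le\frac C{\sqrt N}+o(\rho).$$

Finally, let $T''=T'$ if $N'\le N$, and $T''=u$ otherwise. Condition on the frequency table of the first $N$ rows and on $N'=\ell\le N$. The first $\ell$ rows are then a uniform sample without replacement from the file. So $x_i'$ is hypergeometric, and given any value $x_i'\ge2$, the mean of $D_i'$ is $D_i$. Comparing with (8), we find that $T_u$ is the conditional expectation of $T''$ given the table.

By (15), $|u-\bar T_u|\le3$ for large $K$. The Chernoff bound gives $P(N'>N)\le\exp(-N^{1/3}/2)$. Jensen's inequality therefore gives

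$$\|T_u-\bar T_u\|\le\|T''-\bar T_u\|\le\|T'-\bar T_u\|+3e^{-N^{1/3}/4},$$

which has the required size. Q.E.D.

We record two consequences. Since $|g_i-G/2|\le G/2$,

$$\|T_{G/2}-\theta\|\le(1+o(1))\frac{G\rho}2+\xi. \tag{17}$$

Also $S=T_1-T_0$, so $S$ is within $2\xi$ in norm of the constant $n^{-1}\sum_ib(\lambda_i)$. For every random variable $V$ with $|V|\le2$, it follows that

$$\|SV\|\le(1+o(1))\,\rho\,\|V\|+4\xi. \tag{18}$$

### A.3 Calibration and the Upper Bound

The test statistic $Z$ estimates the quantity

$$\Delta=\sum_iP(x_i\ge2)\,|q_i-q|^2 .$$

**Lemma 2.3:** On every file, $E_\pi[J]=O(L/\sqrt K)$. If $\Delta\ge2K^{3/4}$, then $P(J=0)=o(1)$.

**Proof:** Let $e_j$ be the $j$-th unit vector. The $i$-th term of (9) is the average of $\langle e_{Y}-\hat q,\,e_{Y'}-\hat q\rangle$ over the values $Y,Y'$ in pairs of distinct rows with $X=i$. Each such inner product has absolute value at most 2.

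Under randomization, the $Y$ values in four distinct rows are within total variation $6/N$ of four independent draws from $\hat q$. For independent draws, the product of the two inner products has mean zero. Hence

$$E_\pi[Z^2]\le4K+48K^2/N=O(KL).$$

Markov's inequality gives the first claim.

For the second claim, let $Z_0$ be the same sum of averages with $q$ in place of $\hat q$. Then

$$E|Z-Z_0|\le3K\,E|\hat q-q|\le3K/\sqrt N .$$

Given the $X$ column, the terms of $Z_0$ are independent and bounded by 2, with means $|q_i-q|^2$.

The indicators of the events $x_i\ge2$ have nonpositive covariances, because given one multinomial count, any other is stochastically decreasing in it. So $E\,Z_0=\Delta$ and $\operatorname{Var}Z_0\le8K$. Thus $E|Z-\Delta|=O(\sqrt{KL})=o(K^{3/4})$, and Markov's inequality applies again. Q.E.D.

**Proof of Theorem 2(a):** Randomization does not change $D$, $S$ or $E_\pi[J]$. By (3) and $W(0)=W(1)=0$, we have $E_\pi[T_D]=D$. The remaining term of $T^*$ has mean zero. The claim about $\mu^*$ follows on dividing by $D$, and is trivial if $D=0$. End of Proof.

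**Proof of Theorem 2(b):** Suppose first that $\Delta\ge2K^{3/4}$. Then

$$T^*=T_{G/2}+SV,\qquad V=(G/2-D)\,(J-1-E_\pi[J]).$$

Here $|V|\le2$, and $\|V\|=o(1)$ by Lemma 2.3. The bound follows from (17), (18) and $G\ge1/2$.

Suppose now that $\Delta<2K^{3/4}$. Lemma 2.1(iii) gives

$$|b(\lambda)|\le C\lambda e^{-\lambda/L}\le CL\min(\lambda,1).$$

We also have $\min(\lambda_i,1)^2\le4e\,P(x_i\ge2)$. For $Np_i\le1$ this follows from the formula for $P(x_i=2)$, and for larger $p_i$ it follows by monotonicity. Since $|g_i-\gamma|\le2|q_i-q|$, the Cauchy–Schwarz inequality and (11) give

$$|\bar T_\gamma-\theta|\le\frac{CL}{n}\sqrt{K\Delta}=O\Big(\frac{LK^{7/8}}N\Big)=o(\rho).$$

Hence $\|T_\gamma-\theta\|\le o(\rho)+\xi$. Now write

$$T^*=T_\gamma+SV,\qquad V=D-\gamma+(G/2-D)\,(J-E_\pi[J]).$$

Then $|V|\le2$, and also $|V|\le G/2+2|D-\gamma|$ because $|G/2-\gamma|\le G/2$. Since $\|D-\gamma\|\le N^{-1/2}$, we get $\|V\|\le G/2+o(1)$. Inequality (18) completes the bound. End of Proof.

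### A.4 A Summation Formula

From here on $a\in(0,\pi/2)$ is fixed and $c=c(a)$. The constants $C_a$ and the symbols $o$ and $O$ may depend on $a$.

For $m\ge1$, let $v_m$ solve $\varphi(v_m)=m\pi$. Then $v_m>a$ and $(m-1)\pi<v_m<m\pi$. Put

$$t_m=v_m^2-a^2,\qquad \nu_m=(-1)^{m-1}\,\frac{2(c^2+a^2)\,v_m^2}{a\,t_m^2\,(c^2+2c+v_m^2)}.$$

Since $\nu_m=O(m^{-4})$, the sums $A=\sum_m|\nu_m|$ and $B=\sum_m|\nu_m|t_m$ are finite.

**Lemma 2.4:** Let $F$ be entire with $F(0)=0$, and let $y\ge3$. If $|F(v^2-a^2)|\le\Gamma(1+|v|^2)$ on the strip $|\operatorname{Im}v|\le y$, then

$$\Big|\sum_m\nu_mF(t_m)-F'(0)\Big|\le C_a\,\Gamma\,\frac{e^{-y}}{y}.$$

**Proof:** Let

$$Q(v)=(c^2-v^2)\sin v+2cv\cos v=\frac{(c+\mathrm iv)^2e^{\mathrm iv}-(c-\mathrm iv)^2e^{-\mathrm iv}}{2\mathrm i}.$$

In the upper half-plane, $|c-\mathrm iv|\ge\max(|c+\mathrm iv|,|v|)$. Since $Q$ is odd, it follows that for all $v$,

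$$|Q(v)|\ge|v|^2\sinh|\operatorname{Im}v|. \tag{19}$$

On the real line, $Q(v)=(c^2+v^2)\sin\varphi(v)$. So the zeros of $Q$ are exactly $0$ and $\pm v_m$, and they are simple. Also $Q(a)=c^2+a^2$ and $Q'(v_m)=(-1)^m(c^2+2c+v_m^2)$.

Consider the odd function

$$\Phi(v)=\frac{v^2F(v^2-a^2)}{(v^2-a^2)^2\,Q(v)}.$$

Its only possible poles are simple ones at $\pm a$ and $\pm v_m$. The residue at each of $\pm a$ is $aF'(0)/(2Q(a))$. The residue at each of $\pm v_m$ is $v_m^2F(t_m)/(t_m^2Q'(v_m))$. All the residues add up to

$$\frac{a}{c^2+a^2}\Big(F'(0)-\sum_m\nu_mF(t_m)\Big).$$

Integrate $\Phi$ around the rectangle $|\operatorname{Im}v|\le y$, $|\operatorname{Re}v|\le(\ell+\frac12)\pi$, and let the integer $\ell$ tend to infinity.

On the vertical sides, $|\sin v|\ge\max(1,|\cos v|)$. So $|Q(v)|\ge|v|^2/2$ for large $\ell$, and these sides contribute $O(\ell^{-2})$ for fixed $y$ and $\Gamma$.

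On the horizontal sides, $|v^2-a^2|\ge|v|^2/2$. By (19), $|\Phi(v)|\le8\Gamma/(|v|^2\sinh y)$, so each side contributes at most $8\pi\Gamma/(y\sinh y)$. Q.E.D.

**Lemma 2.5:** We have

$$\sum_m\nu_mt_m=1,\qquad A=\frac1{2a},\qquad B=2cA. \tag{20}$$

For every real $s\ge12$ and every integer $k\ge2$,

$$\Big|\sum_m\nu_m\,e^{-t_m/s}\,\frac{(t_m/s)^k}{k!}\Big|\le C_a\,e^{-s/8}. \tag{21}$$

**Proof:** If $t=v^2-a^2$ and $|\operatorname{Im}v|\le y$, then (14) gives

$$|t|-\operatorname{Re}t\le2y^2+2a^2. \tag{22}$$

Take $F(t)=t$ in Lemma 2.4 and let $y\to\infty$. This gives the first identity.

Next take $F=f_{\tilde a}$ for any $\tilde a\in(0,\pi/2)$. By Lemma 2.1(iii), (14) and (22), we may use $\Gamma=Ce^y$. Letting $y\to\infty$ gives $\sum_m\nu_mf_{\tilde a}(t_m)=1$. By Lemma 2.1(ii),

$$\alpha(\tilde a)A+\beta(\tilde a)B\ge1 .$$

Equality holds at $\tilde a=a$, because (13) gives $f_a(t_m)=(-1)^{m-1}(\alpha+\beta t_m)$. So the left side has zero derivative at $\tilde a=a$, and (12) gives $B=2cA$. Then $1=(\alpha+2c\beta)A=2aA$, which completes (20).

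For (21), take $F(t)=e^{-t/s}(t/s)^k/k!$. Then $F(0)=F'(0)=0$ and $|F(t)|\le e^{(|t|-\operatorname{Re}t)/s}$. By (22) we may use $\Gamma=e^{(2y^2+2a^2)/s}$. Choose $y=s/4$. Q.E.D.

### A.5 The Lower Bound

**Proof of Theorem 2(c):** We show that along any sequence of triples $(K,N,M)$ with $K\to\infty$ and $\liminf 2\kappa>c(a)$,

$$\inf_T\sup_PE_P|T-\theta|\ge(1-o(1))\frac{Ga}{4\kappa}. \tag{23}$$

This is enough. Indeed, if (c) failed by a fixed factor along some sequence, we could pass to a subsequence on which $2\kappa\rho\to a_\infty\in(0,\pi/2]$. Since $c(2\kappa\rho)=2\kappa$, (23) would apply to every $a<a_\infty$. As $G\rho/2=G\cdot2\kappa\rho/(4\kappa)$, letting $a\uparrow a_\infty$ would give a contradiction.

*Two priors.* Keep $r=1-1/L$, and put

$$s=4L+24\ln L,\qquad \eta=L^{-3},\qquad \omega_m=\nu_me^{-t_m/(Ls)},\qquad A_K=\sum_m|\omega_m|.$$

Call a value $i$ of $X$ *mixed* if $q_i$ is uniform. Call it *pure* if $q_i$ is concentrated on one value of $Y$, chosen uniformly at random. Thus $g_i=G$ for a mixed value and $g_i=0$ for a pure one.

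Under the prior $\Pi_\pm$, each $i<K$ independently receives an intensity $\lambda_i$ and a type, as follows.

- With probability $1-\eta$, choose $m$ with probability $|\omega_m|/A_K$ and set $\lambda_i=rt_m/s$. The value is mixed if $\pm\nu_m>0$, and pure otherwise.
- With probability $\eta$, draw $\lambda_i$ from the exponential distribution with mean $L-1$, and choose the type by a fair coin.

The law of $\lambda_i$ is the same under both priors. By dominated convergence and (20), $A_K\to A$ and

$$E\lambda_i\sim\frac{B}{As}\sim\frac{c}{2L},\qquad E_+[\lambda_ig_i]-E_-[\lambda_ig_i]\sim\frac{G}{As}\sim\frac{Ga}{2L}. \tag{24}$$

Since $\lambda^2e^{-\lambda/(rL)}\le L^2$ for all $\lambda\geq0$, we also have $E\lambda_i^2=O(L^2)$.

Put $\bar n=N(1+1/L)$. Give the last value the constant intensity $\lambda_K=\bar n-(K-1)E\lambda_1$ and any fixed distribution $q_K$. This intensity is positive for large $K$, because $(K-1)E\lambda_1\sim Nc/(2\kappa)$. Finally, put $\Lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\Lambda$. This defines a random distribution $P$.

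*The targets are separated.* Let $\theta_\pm=E_\pm[\sum_i\lambda_ig_i]/\bar n$. By (24),

$$\theta_+-\theta_-\sim\frac{Ga}{2\kappa}. \tag{25}$$

Both $\Lambda$ and $\sum_i\lambda_ig_i$ have standard deviation $O(L\sqrt K)$, and

$$\bar n(\theta-\theta_\pm)=\Big(\sum_i\lambda_ig_i-\bar n\theta_\pm\Big)+\theta\,(\bar n-\Lambda).$$

So with probability $1-o(1)$ under $\Pi_\pm$,

$$|\theta-\theta_\pm|\le L^2\sqrt K/N=o(1/\kappa). \tag{26}$$

*The files are nearly indistinguishable.* Consider first a Poisson file. It contains an independent Poisson number $x_i$ of rows with $X=i$, with mean $\lambda_i$, and its rows are in random order.

For $i<K$, define the *summary* of $i$ to be $x_i$, together with the type of $i$ if $x_i\ge2$. The rows with $X=i$ can be generated from the summary by a rule that does not depend on the prior. In particular, a single row has a uniform $Y$ value under either type. The rows with $X=K$ are independent of the rest and have the same law under both priors.

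Let $\Psi_\pm$ be the law of one summary. The two laws agree at $x_i=0$ and $x_i=1$. At a count $k\ge2$ with either type, (21) shows that they differ by

$$\frac{1-\eta}{A_K}\Big|\sum_m\omega_me^{-rt_m/s}\frac{(rt_m/s)^k}{k!}\Big|=\frac{(1-\eta)r^k}{A_K}\Big|\sum_m\nu_me^{-t_m/s}\frac{(t_m/s)^k}{k!}\Big|\le C_ar^ke^{-s/8}.$$

The exponential component produces the count $k$ with probability $r^k/L$. So both laws give this outcome probability at least $\eta r^k/(2L)$. Therefore

$$\chi^2(\Psi_+,\Psi_-)=\sum\frac{(\Psi_+-\Psi_-)^2}{\Psi_-}\le\frac{C_aL}{\eta}\,e^{-s/4}\sum_kr^k\le C_aL^5e^{-s/4}=\frac{C_a}{KL}.$$

The $K-1$ summaries are independent, so their joint $\chi^2$ divergence is at most $(1+C_a/(KL))^K-1=o(1)$. The two laws of the Poisson file are thus at total variation distance $o(1)$.

The length of the Poisson file has mean $N+N/L$ and variance $O(N+KL^2)=o(N^2/L^2)$. So it is at least $N$ with probability $1-o(1)$. Given $P$ and the length, its rows are independent draws from $P$.

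Keep the first $N$ rows, adding fresh ones in the rare case that there are too few. This shows that the laws of an ordinary $N$-row file under $\Pi_+$ and $\Pi_-$ are also at distance $o(1)$.

*Conclusion.* Condition each prior on (26). This changes the law of the file by $o(1)$ in total variation. For any statistic $T$ we have $|T-\theta_+|+|T-\theta_-|\ge\theta_+-\theta_-$. Integrating against the minimum of the two laws gives

$$E_+|T-\theta_+|+E_-|T-\theta_-|\ge(1-o(1))(\theta_+-\theta_-).$$

With (25) and (26), this proves (23). End of Proof.

### A.6 Number of Records and the Error of Tau

**Proof of Corollary 2.1:** Let $\kappa_*$ be the coefficient of $K/\ln K$ in (10). By (5), $G\rho(\kappa_*)/2=\varepsilon$. For any fixed $\kappa>0$ and $N\sim\kappa K/L$, Theorem 2 shows that the best worst-case error tends to $G\rho(\kappa)/2$. This limit is below $\varepsilon$ if $\kappa>\kappa_*$, and above $\varepsilon$ if $\kappa<\kappa_*$. The best error does not increase with $N$, since rows can be ignored. Q.E.D.

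**Proof of Corollary 2.2:** In this range $\rho\sim\pi/(4\kappa)$ and $N^{-1/2}=o(\rho)$. Since $\theta\le\gamma$, whenever $D>0$ we have

$$|\mu^*-\tau_P|=\Big|\frac{\theta-T^*}{D}+\frac\theta\gamma\cdot\frac{D-\gamma}{D}\Big|\le\frac{|T^*-\theta|+|D-\gamma|}{D}.$$

By Chebyshev's inequality, $D\ge\gamma_0-N^{-1/4}$ outside an event of probability $O(N^{-1/2})$. Truncation to $[0,1]$ never increases the error, and it bounds the error by 1 on that event. Theorem 2(b) now gives the upper bound.

For the lower bound, use the priors of A.5 with any $a<\pi/2$. Choose $q_K$ so that $\gamma_1=1-|q_K|^2>\gamma_0$. The vector $\bar q=E_\pm[\sum_i\lambda_iq_i]/\bar n$ is the same under both priors, because $q_i$ has uniform mean under either type. Since $\kappa\to\infty$, we have $\lambda_K/\bar n\to1$, and so $\bar\gamma=1-|\bar q|^2\to\gamma_1$.

The argument for (26), applied to the vectors $q_i$, gives $|q-\bar q|\le L^2\sqrt K/N$ with probability $1-o(1)$. Condition each prior on this event as well as on (26). For large $K$, every remaining distribution then has

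$$\gamma\ge\gamma_0,\qquad \tau_P=1-\theta_\pm/\bar\gamma+o(1/\kappa).$$

The last step of A.5 gives the lower bound $(1-o(1))Ga/(4\kappa\gamma_1)$. Let $a\uparrow\pi/2$ and $\gamma_1\downarrow\gamma_0$. Q.E.D.
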